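# Ordered Scans with Minimax Guarantees for Reinforcement Learning without a Q-Table

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy for a Markov decision process (MDP) names one action per state. Yet the known sample-optimal methods for learning a policy in a discounted MDP store at least one number per state–action pair. We show that this table is unnecessary. For a $\gamma$-discounted MDP with $S$ states and $N$ state–action pairs, accessed through a generative model, we introduce Ordered-Scan Value Iteration (OS-VI). It finds an $\varepsilon$-optimal policy using $\tilde O\big(N(1-\gamma)^{-3}\varepsilon^{-2}+N(1-\gamma)^{-2}\big)$ samples and time, and only $\tilde O(S)$ words of memory. This is the minimax sample complexity, up to logarithmic factors, whenever $\varepsilon\le(1-\gamma)^{-1/2}$. The best previous algorithm with these guarantees uses memory of order $N$. We also prove that memory nearly linear in $S$ is necessary for near-minimax sample complexity, even when the policy may be streamed to a write-only output.

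## 1 Introduction

Many sequential decision problems offer far more actions than a good policy will ever use. A retailer may have a few hundred inventory states but millions of assortments to choose from in each. A network controller may see a small set of congestion levels and have an enormous menu of configurations. In such problems a simulator is often available and the final policy is small. The largest object in the computation is the learner's own table of statistics.

Model-free reinforcement learning reduces this burden by replacing the estimated transition model with a Q-table, which has one entry per state–action pair. With variance reduction, a Q-table suffices for the minimax sample complexity (Sidford et al., 2018; Wainwright, 2019; Jin et al., 2024). The table is central to these methods. Each pair is measured precisely only a few times, and the stored measurement is reused over many steps of value iteration. Repeating the measurement at every step would cost an extra factor of the effective horizon.

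In multi-armed bandits, near-optimal learning needs no table (Liau et al., 2018). There the value of an arm never changes. In an MDP, an action that looks poor now can become optimal once the values of other states have risen. To our knowledge, it has remained open whether the minimax sample complexity of discounted MDPs is attainable with memory sublinear in the number of actions. We show that memory comparable to the size of the policy is enough.

### 1.1 The Memory-Bounded Generative Model Setting

An MDP has $S$ states and $N\ge S$ state–action pairs. The pairs are numbered $0,\dots,N-1$, and a pair $z=(s,a)$ can be recovered from its number. A *query* to $z$ returns an independent sample $(R,s')$ of a reward $R\in[0,1]$ and a next state $s'$. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$ is the effective horizon.

We write $V^\pi$ for the value of a deterministic policy $\pi$, and $V^*$ for the value of an optimal policy $\pi^*$. Inequalities between vectors are coordinatewise. Given $\varepsilon\in(0,H)$ and $\delta\in(0,1)$, the goal is to output an *$\varepsilon$-optimal* policy, meaning $V^\pi\ge V^*-\varepsilon$, with probability at least $1-\delta$.

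For $W\in\mathbb R^S$ and $z=(s,a)$, define the lookahead value and the advantage by
$$Q_W(z)=\mathbb E\big[R+\gamma W(s')\big],\qquad \Delta_W(z)=Q_W(z)-W(s).$$
Both are affine in $W$.

Let $\Lambda=\log(2NH/\delta)+\log(H/\varepsilon)$. The notation $\tilde O$ hides powers of $\Lambda$. A *word* has $O(\Lambda)$ bits, and rewards and input parameters are fixed-point numbers that fit in a word. Our upper bound counts everything the algorithm stores, including its random seed and its output.

### 1.2 Key Contributions

Our first contribution is OS-VI. It matches the best known sample and time bounds for Q-table methods while reducing memory from order $N$ to $\tilde O(S)$. With $A$ actions per state, this saves a factor of $A$ up to logarithms. The memory depends only polylogarithmically on the horizon. The table below omits logarithmic factors.

| Method | Samples | Memory |
|---|---|---|
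| Model-based (Li et al., 2020) | $NH^3/\varepsilon^2$ | empirical model |
| Q-learning (Li et al., 2021a) | $NH^4/\varepsilon^2$, for $\varepsilon\le1$ | $N$ |
| Sidford et al. (2018); Wainwright (2019) | $NH^3/\varepsilon^2+NH^3$ | $N$ |
| Jin et al. (2024) | $NH^3/\varepsilon^2+NH^2$ | $N$ |
| **OS-VI** | $NH^3/\varepsilon^2+NH^2$ | $S$ |

Second, we show that this memory is optimal up to logarithmic factors. This follows by counting if the policy must be held in memory. We prove a sample–memory trade-off showing that it remains true when the policy can be written out piece by piece and forgotten.

For $\varepsilon$ much larger than $\sqrt H$, the term $NH^2$ dominates and model-based methods use fewer samples. We do not close this gap, which is also present in Jin et al. (2024).

## 2 Related Work

**Learning with a Generative Model:** Kearns and Singh (1999) analyzed value iteration with fresh samples at each step. It can be run in $O(S)$ words, but its guarantee has a suboptimal dependence on $H$. Azar et al. (2013) established the minimax rate $\tilde\Theta(NH^3/\varepsilon^2)$ for small $\varepsilon$. Agarwal et al. (2020) and Li et al. (2020) extended the range of accuracies over which model-based methods attain it. We use the total variance argument of Azar et al. in Lemma A.3.

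**Model-Free Methods:** Strehl et al. (2006) and Jin et al. (2018) define model-free learning through its space complexity, and Li et al. (2021b) obtain optimal episodic regret with Q-table memory. The closest works to ours are Sidford et al. (2018) and Jin et al. (2024). From the former we take the error-halving epochs and the use of monotone underestimates to certify a policy. From the latter we take the observation that the increments of a monotone value sequence have small total variance. Jin et al. truncate these increments. We instead sum them along a binary tree, as in Dwork et al. (2010), and choose sample sizes from a pilot estimate, as in Dagum et al. (2000).

**Bandits and Experts:** Liau et al. (2018) and Assadi and Wang (2020) solve bandit problems while storing very few arms. Our scans test candidates one at a time, in a fixed order, against a shared reference. This technique appears in Liau et al. and, with arms ordered by cost, in Juneja et al. (2025). Peng and Zhang (2023) and Peng and Rubinstein (2023) learn from experts in small space by keeping pools of candidates at several time scales. Our recursion is related to their width reduction. Their small-space guarantees assume oblivious losses, whereas our value vectors depend on the actions stored.

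**Constraint Sampling:** A point that satisfies a random sample of linear constraints violates few of the others (Haussler and Welzl, 1987; Clarkson, 1995). Assadi et al. (2019) use this principle for streaming linear programming, with a number of passes that grows with the dimension. We use it only to bound the number of stored actions. Progress comes from a separate averaging argument.

## 3 Algorithms and Analysis

We first determine how much memory is necessary, and then present an algorithm that uses essentially this amount.

### 3.1 Lower Bounds on Memory

An algorithm *uses $b$ bits* if it retains one of at most $2^b$ configurations between queries. For the lower bounds, it may also read a random string and the query counter for free.

**Theorem 3.1 (Lower bounds on memory).** *Consider an algorithm that outputs an $\varepsilon$-optimal policy with probability at least $1/2$ on every MDP with $S$ states and $A$ actions per state.*

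*(a) If the policy is read from the final configuration, then $b\ge S\log_2A-1$, for every $\gamma$ and every $\varepsilon<H$.*

*(b) Suppose instead that the algorithm writes one pair $(s,\pi(s))$ per state, in any order, to a write-only tape. Let $\gamma=1/2$ and $\varepsilon=1/8$. Let $S$ be sufficiently large, and let $d$ be an integer with $64\ln(10S)\le d\le\min\{A,\sqrt S\}$. If $b\le S/(100d)$, then the worst-case number of queries is*
$$\Omega\Big(SA\,\big(d/\log S\big)^{1/3}\Big).$$

To interpret part (b), fix $a\ge0$, set $d=\lceil\log^{3a+2}S\rceil$, and let $A$ lie between $d$ and a polynomial in $S$. Then any algorithm making $O(N\log^aN)$ queries needs $\Omega(S/\log^{3a+2}S)$ bits. The proof, in Appendix B, follows the method of Borodin and Cook (1982).

### 3.2 Ordered-Scan Value Iteration

OS-VI runs value iteration on a small *pool* of pairs. It fills the pool by scanning a fixed, randomly ordered list of pairs. Position $i$ in the list has a tolerance proportional to $\lceil\sqrt{i/S}\,\rceil$, so early positions are tested more precisely than late ones.

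A call at level $\ell$ performs $2^\ell$ steps of value iteration, in two halves. Between the halves it scans the list, using the *average* value vector of the first half as a reference. Pairs with a noticeable advantage over the reference join the pool for the second half. They are discarded when the call returns.

**Parameters.** Fix a prime $p\in[N,2N]$. For $1\le i\le2p$ let $w_i=\lceil\sqrt{i/S}\,\rceil$, and put $\bar w=w_{2p}$. Let $L$ be the smallest positive integer with
$$2^L\ge6H(5L+1)\bar w.\tag{1}$$
Define the number of epochs, the grid size and the confidence parameter by
$$E=\lceil\log_2(H/\varepsilon)\rceil,\qquad \nu=\frac{\varepsilon}{2L2^L},\qquad \iota=\Big\lceil\ln\frac{48ELp2^L}{\delta}\Big\rceil .$$
We write $\lfloor\cdot\rfloor_\nu$ for rounding down to a multiple of $\nu$. Let $k$ be the smallest even integer with
$$k\ge S\log_2\big(1+2^LH/\nu\big)+\log_2\big(16EL^2/\delta\big).\tag{2}$$

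**The list.** Draw a uniformly random polynomial $h$ of degree less than $k$ over $\mathbb F_p=\{0,\dots,p-1\}$. Put $y_i=h(i)$ for $i\le p$, and $y_i=i\bmod p$ for $p<i\le2p$. Let $z_i$ be the pair numbered $y_i\bmod N$. The values $y_1,\dots,y_p$ are uniform and $k$-wise independent. The second half of the list contains every pair. Only $h$ is stored.

**Epochs.** Each epoch starts with a bound $D$ on the error of the current value vector. Within the epoch, put
$$\tau=\lceil\sqrt H\,\rceil+D,\qquad x_{\ell,i}=\frac{Dw_i}{2^\ell},\qquad \xi_\ell=\frac{D}{L2^\ell}.$$
The vector $V$ and the policy $\pi$ are global variables. A pool entry $(z,q,\ell)$ consists of a pair, an underestimate $q$ of $Q_V(z)$, and the level at which the entry was created.

> **Function 1: Estimate$(z,W,x)$**
> 1. Query $z$ a total of $n=\lceil8\iota(H+\tau^2/x^2)\rceil$ times.
> 2. Let $\bar Y$ and $\hat\sigma^2$ be the sample mean and unbiased sample variance of $R+\gamma W(s')$.
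> 3. Set $\hat\rho=2+\lceil\hat\sigma/\tau\rceil$ and $q=\lfloor\bar Y-x\hat\rho\rfloor_\nu$. Return $(q,\hat\rho)$.

> **Function 2: Increment$(z,U,V,\xi)$**
> 1. Let $\hat m_0$ be the mean of $\gamma(V-U)(s')$ over $\lceil4\iota D/\xi\rceil$ queries to $z$. Set $\bar m=2\hat m_0+\xi$.
> 2. Let $\hat m_1$ be the mean of the same quantity over $\lceil128\iota D\bar m/\xi^2\rceil$ fresh queries.
> 3. Return $\lfloor\hat m_1-\xi/4\rfloor_\nu$.

> **Function 3: Run$(\ell,\mathcal P)$**
> 1. Save a copy $U\leftarrow V$.
> 2. If $\ell=0$, then for each $((s,a),q,\cdot)\in\mathcal P$ in turn, if $q>V(s)$, set $V(s)\leftarrow q$ and $\pi(s)\leftarrow a$. After this loop, return $U$. The remaining lines apply when $\ell\ge1$.
> 3. $W_1\leftarrow\mathrm{Run}(\ell-1,\mathcal P)$.
> 4. *(Refresh.)* Form $\mathcal P'$ by replacing each $(z,q,j)\in\mathcal P$ with $(z,\ q+\mathrm{Increment}(z,U,V,\xi_j),\ j)$.
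> 5. *(Scan.)* For each $i\le2p$ with $w_i\le2^\ell$, writing $z_i=(s,a)$ and $x=x_{\ell,i}$:
>     - Compute $(q,\hat\rho)\leftarrow\mathrm{Estimate}(z_i,W_1,x)$.
>     - If $q-W_1(s)>x\hat\rho$, *admit* position $i$: compute $(q',\cdot)\leftarrow\mathrm{Estimate}(z_i,V,x)$ and add $(z_i,q',\ell)$ to $\mathcal P'$.
> 6. $W_2\leftarrow\mathrm{Run}(\ell-1,\mathcal P')$.
> 7. Return $(W_1+W_2)/2$.

> **Algorithm 1: Ordered-Scan Value Iteration (OS-VI)**
> 1. Draw $h$. Set $V\leftarrow0$ and choose $\pi$ arbitrarily.
> 2. For $e=0,\dots,E-1$: set $D\leftarrow H2^{-e}$ and call $\mathrm{Run}(L,\emptyset)$.
> 3. Output $V$ and $\pi$.

**Theorem 3.2 (Upper bounds on samples, time and memory for OS-VI).** *With probability at least $1-\delta$, OS-VI outputs $V$ and $\pi$ with $V^*-\varepsilon\le V\le V^\pi$, uses $O(S\Lambda^6)$ words, and makes at most*
$$O\Bigg(\underbrace{\frac{NH^3}{\varepsilon^2}\,\Lambda^4}_{\substack{\text{statistical cost}\\\text{of the scans}}}+\underbrace{NH^2\Lambda^{11}}_{\substack{\text{scan overhead and}\\\text{refreshing the pools}}}\Bigg)$$
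*queries. On the same event, its running time is $\tilde O(NH^3/\varepsilon^2+NH^2)$.*

Stopping the algorithm when it exceeds these budgets makes the resource bounds hold on every run. The proof is in Appendix C and rests on three observations.

First, every pair has a small average advantage in at least one half of a call. If it was not admitted, its advantage was small in the first half. If it was admitted, value iteration keeps its average advantage small in the second half. Since advantage is affine in the value vector, each level nearly halves the bound on the advantage.

Second, few pairs are admitted. The first half has already controlled the advantage at early positions of the list, and those positions are a random sample of all pairs. It follows that only $\tilde O(S)$ positions can exceed their tolerance.

Third, the frequent scans are cheap. Going down one level doubles the number of scans but divides the main cost of each by four. The statistical cost is therefore dominated by the single scan at the top level.

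## A Preliminaries

**Lemma A.1 (Bernstein's inequality; Maurer and Pontil, 2009, Theorem 10).** *Take $n\ge2$ i.i.d. variables in $[0,B]$ with mean $m$ and variance $v$. Let $\bar Y$ be their sample mean and $\hat\sigma^2$ their unbiased sample variance. Each of the following holds with probability at least $1-2e^{-\iota}$:*
$$|\bar Y-m|\le\sqrt{\frac{2v\iota}{n}}+\frac{2B\iota}{3n},\qquad\qquad|\hat\sigma-\sqrt v|\le B\sqrt{\frac{2\iota}{n-1}}.$$

**Lemma A.2 (Bellare and Rompel, 1994, Lemma 2.3).** *Let $k\ge4$ be even and let $Z$ be a sum of $k$-wise independent variables in $[0,1]$. For $t>0$,*
$$\Pr\big(|Z-\mathbb EZ|\ge t\big)\le8\left(\frac{k\,\mathbb EZ+k^2}{t^2}\right)^{k/2}.$$
*In particular, this probability is at most $8\cdot2^{-k}$ if $t\ge\max\{\mathbb EZ,8k\}$.*

Let $\sigma(z)$ be the standard deviation of $R+\gamma V^*(s')$ under a query to $z$. The next lemma is the total variance bound of Azar et al. (2013). We include a proof that covers random rewards.

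**Lemma A.3 (Total variance).** *Along a trajectory of $\pi^*$ from any initial state,*
$$\mathbb E\sum_{t\ge0}\gamma^t\sigma\big(s_t,\pi^*(s_t)\big)\le\sqrt2\,H^{3/2}.$$

*Proof.* For $z=(s,\pi^*(s))$, the mean of $R+\gamma V^*(s')$ is $V^*(s)$. Also $R^2+2\gamma RV^*(s')\le1+2\gamma H\le2H$. Hence
$$\sigma(z)^2\le2H+\gamma\,\mathbb E\big[V^*(s')^2\big]-V^*(s)^2.$$
Multiply by $\gamma^t$ and sum along the trajectory. The last two terms telescope to $-V^*(s_0)^2\le0$, so $\mathbb E\sum_t\gamma^t\sigma^2\le2H^2$. The Cauchy–Schwarz inequality and $\sum_t\gamma^t=H$ give the claim. ∎

## B Memory Lower Bounds

**Proof of Theorem 3.1(a).** Let every action return to its own state. In each state, one action pays $1$ and the others pay $0$. There are $A^S$ such MDPs. Each has exactly one $\varepsilon$-optimal policy, and these policies are distinct. Some fixed random string succeeds on at least half of the MDPs, so $2^b\ge A^S/2$. ∎

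**Proof of Theorem 3.1(b).** Put
$$n=\Big\lfloor\frac{S-1}{2}\Big\rfloor,\qquad\mu=\Big(\frac{\ln(10n)}{d}\Big)^{1/3}\le\frac14,\qquad r=\Big\lfloor\frac{n}{8d}\Big\rfloor,\qquad T_0=\Big\lfloor\frac{rA}{44\mu}\Big\rfloor .$$

*The instance.* There are $n$ top states and $n$ middle states. The remaining states are absorbing sinks with reward $0$. We assign to each top state $d$ disjoint triples of middle states, with the following property:

$(\ast)$ Any $r$ triples belonging to distinct top states cover more than $r$ middle states.

Such an assignment exists. Choose the triples uniformly at random, independently across top states. A given triple lies inside a given $r$-set with probability at most $(r/n)^3$. So $(\ast)$ fails with probability at most
$$\binom nr^2d^r\Big(\frac rn\Big)^{3r}\le\Big(\frac{e^2dr}{n}\Big)^r<1.$$

At a top state, all rewards are $0$. Action $a\le d$ moves to a uniform member of the state's $a$-th triple, and the other actions move to a sink.

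At middle state $j$, action $a$ pays a fixed reward $X_{j,a}\in\{0,1\}$ and moves to a sink. We draw the $X_{j,a}$ independently from $\mathrm{Bernoulli}(\lambda)$, where $1-(1-\lambda)^A=\mu$. This gives $\lambda\le2\mu/A$.

Call a middle state *good* if one of its actions pays $1$. Call a triple good if all three of its members are good. With probability at least $1-ne^{-\mu^3d}=9/10$, every top state has a good triple. In that case each top state has optimal value $1/2$, while any action that does not lead to a good triple has value at most $1/3$. A $1/8$-optimal policy must therefore choose a good triple at every top state.

*Short computations.* Consider a deterministic procedure that reads at most $T_0$ entries of $X$ and then names $r$ middle states. The number of distinct unit entries it finds is stochastically dominated by $\mathrm{Binomial}(T_0,\lambda)$. This number reaches $r/2$ with probability at most
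$$(2eT_0\lambda/r)^{r/2}\le2^{-r}.$$
Otherwise, at least $r/2$ of the named states have no observed unit entry. Given the observations, these states are good independently, each with probability at most $\mu\le1/4$. Hence all $r$ named states are good with probability at most $2^{1-r}$.

*Segments.* Suppose the algorithm makes at most $T_0\lfloor n/r\rfloor$ queries. Draw in advance, for each query time, the index in $\{1,2,3\}$ that determines the transition if a top state is queried. Condition on these indices and on the algorithm's random string. Both are independent of $X$.

Divide the run into $\lfloor n/r\rfloor$ segments of at most $T_0$ queries. On a successful run, some segment writes actions for at least $r$ top states. If every top state has a good triple, then $(\ast)$ shows that the first $r$ of these actions identify $r$ good middle states.

Each segment, started from a fixed configuration, is a procedure of the kind just analyzed. A union bound over segments and configurations bounds the success probability by
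$$\tfrac1{10}+n\,2^b\,2^{1-r}.$$
For large $S$ we have $b\le S/(100d)\le r/2$ and $r=\Omega(\sqrt S)$. The bound is then below $1/2$, a contradiction. The number of queries must exceed $T_0\lfloor n/r\rfloor=\Omega(nA/\mu)$. ∎

## C Analysis for OS-VI

### C.1 Definitions and Estimation Guarantees

Fix an epoch with parameter $D$. Since $D>\varepsilon$, we have $x_{\ell,i}\ge\nu$ and $\xi_\ell\ge2\nu$ for all $\ell\le L$ and all $i$. Define the noise scale
$$\rho(z)=1+\sigma(z)/\tau.$$
It depends only on the MDP and on $D$.

**Definition C.1.** A vector $W$ is *$D$-accurate* if $\max\{0,V^*-D\}\le W\le V^*$.

Averages of $D$-accurate vectors are $D$-accurate. If $W$ is $D$-accurate and $z=(s,a)$, then $Q_W(z)\le V^*(s)$, and so
$$\Delta_W(z)\le D.\tag{3}$$

**Lemma C.1 (Accuracy of Estimate).** *Let $W$ be $D$-accurate and $x\ge\nu$. With probability at least $1-4e^{-\iota}$, the output of $\mathrm{Estimate}(z,W,x)$ satisfies*
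$$\rho(z)\le\hat\rho\le4\rho(z),\qquad Q_W(z)-6x\rho(z)\le q\le Q_W(z).$$

*Proof.* Write $\sigma=\sigma(z)$ and $\rho=\rho(z)$. The variable $R+\gamma W(s')$ lies in $[0,H]$. Its standard deviation $\sigma_W$ differs from $\sigma$ by at most $D/2$, because $\gamma(V^*-W)(s')\in[0,D]$. Suppose both bounds of Lemma A.1 hold.

Since $n-1\ge2\iota H$, we get $|\hat\sigma-\sigma|\le\sqrt H+D/2\le\tau$. Therefore $\rho\le\hat\rho\le\rho+3\le4\rho$.

Next, $\sigma_W\le\tau\rho$ and $n\ge8\iota\tau^2/x^2$. The AM–GM inequality also gives $n\ge16\iota\sqrt H\,\tau/x\ge16\iota H/x$. Hence
$$|\bar Y-Q_W(z)|\le x\rho/2+x/24\le x\rho.$$
Subtracting $x\hat\rho\in[x\rho,4x\rho]$ and rounding down by at most $\nu\le x\rho$ proves the claim. ∎

**Lemma C.2 (Accuracy and cost of Increment).** *Let $0\le V-U\le D$ and $2\nu\le\xi\le D$. Put $m=Q_V(z)-Q_U(z)$. With probability at least $1-4e^{-\iota}$, $\mathrm{Increment}(z,U,V,\xi)$ returns a value in $[m-\xi,m]$ and makes $O\big(\iota(D/\xi+mD/\xi^2)\big)$ queries.*

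*Proof.* The sampled variable lies in $[0,D]$ and has mean $m$, so its variance is at most $mD$. Apply Bernstein's inequality to each batch. For the first,
$$|\hat m_0-m|\le\sqrt{m\xi/2}+\xi/6\le m/2+\xi/2.$$
Thus $\max\{m,\xi\}\le\bar m\le3m+2\xi$, which gives the query bound. For the second batch,
$$|\hat m_1-m|\le\xi/8+\xi/192\le\xi/4.$$
The output lies in $[m-\xi/2-\nu,\ m]\subseteq[m-\xi,m]$. ∎

**Definition C.2 (Event $G_1$).** A call to Estimate or Increment *errs* if the hypotheses of its lemma hold but the conclusion fails. Let $G_1$ be the event that no call errs.

An epoch has fewer than $2^L$ calls to Run at positive levels. Each makes at most $4p$ calls to Estimate. Each also makes at most $2pL$ calls to Increment, since every ancestor contributes at most $2p$ pool entries. All calls use fresh queries, so each errs with conditional probability at most $4e^{-\iota}$. Therefore
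$$\Pr(G_1^c)\le E\cdot6Lp2^L\cdot4e^{-\iota}\le\delta/2.\tag{4}$$

### C.2 Bounding the Error

Consider the invariant
$$V\in(\nu\mathbb Z)^S,\qquad V\ge\max\{0,V^*-D\},\qquad V(s)\le Q_V(s,\pi(s))\ \text{ for all }s.\tag{I}$$
Iterating the monotone Bellman operator of $\pi$ in the last condition gives $V\le V^\pi\le V^*$. In particular, (I) implies that $V$ is $D$-accurate.

In Lemmas C.3–C.5 we assume that $G_1$ holds and that the epoch starts with (I).

**Lemma C.3 (Invariants).** *Throughout the epoch, $V$ is nondecreasing, (I) holds, and the hypotheses of Lemmas C.1 and C.2 hold at every call. At the start of any call $\mathrm{Run}(j,\mathcal P)$, each entry $(z,q,\ell)\in\mathcal P$ that was created at position $i$ satisfies*
$$Q_V(z)-6x_{\ell,i}\,\rho(z)-(\ell-1-j)\,\xi_\ell\ \le\ q\ \le\ Q_V(z).\tag{5}$$

*Proof.* We use induction over the execution. The initial pool is empty.

The vector $V$ changes only in line 2. There $V(s)$ increases to a grid value $q$, and $q\le Q_V(s,a)$ by (5). At the same time $\pi(s)$ becomes $a$. Increasing $V$ cannot decrease any lookahead value, so (I) is preserved.

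Every vector passed to Estimate is the current $V$ or an average of earlier values of $V$ in this epoch. It is therefore $D$-accurate. Every call to Increment has $V^*-D\le U\le V\le V^*$. So the hypotheses of both lemmas hold, and on $G_1$ their conclusions hold too.

It remains to check (5) for the two children of a call at level $j$. The first child starts with the same $V$ and the same entries. For the second child, an inherited entry satisfied (5) with respect to $U$. By Lemma C.2, refreshing it preserves the upper bound and loses at most $\xi_\ell$ in the lower bound. A new entry has $\ell=j$ and satisfies (5) at level $j-1$ by Lemma C.1. ∎

Number the level-$0$ calls of the epoch in order, and let $V_t$ be the value of $V$ at the start of the $t$-th one. Let $V_{2^L+1}$ be its value at the end of the epoch. A call at level $\ell$ returns the average of $V_t$ over its $2^\ell$ level-$0$ calls.

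**Lemma C.4 (Advantage after a call).** *The vector $W$ returned by any call at level $\ell$ satisfies*
$$\Delta_W(z_i)\le(5\ell+1)\,x_{\ell,i}\,\rho(z_i)\qquad\text{for all }i\le2p.$$

*Proof.* For $\ell=0$ this follows from (3), since $x_{0,i}\ge D$ and $\rho\ge1$.

Let $\ell\ge1$ and fix $i$. Write $z=z_i=(s,a)$, $x=x_{\ell,i}$ and $\rho=\rho(z)$. Since $x_{\ell-1,i}=2x$, induction gives
$$\max\{\Delta_{W_1}(z),\Delta_{W_2}(z)\}\le2(5\ell-4)\,x\rho.\tag{6}$$
We claim that
$$\min\{\Delta_{W_1}(z),\Delta_{W_2}(z)\}\le10\,x\rho.\tag{7}$$

*Case 1: position $i$ is not scanned.* Then $w_i>2^\ell$, so $x>D$. By (3), $\Delta_{W_1}(z)\le x\rho$.

*Case 2: position $i$ is scanned but not admitted.* By Lemma C.1,
$$\Delta_{W_1}(z)\le q-W_1(s)+6x\rho\le x\hat\rho+6x\rho\le10x\rho.$$

*Case 3: position $i$ is admitted.* Its entry belongs to the pool of every level-$0$ call $t$ in the second half. Note that $(\ell-1)\xi_\ell\le D2^{-\ell}\le x$. So (5) and line 2 give $V_{t+1}(s)\ge Q_{V_t}(z)-7x\rho$. Equivalently,
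$$\Delta_{V_t}(z)\le V_{t+1}(s)-V_t(s)+7x\rho.$$
Average over these $2^{\ell-1}$ consecutive values of $t$. The differences telescope, and $V(s)$ rises by at most $D$ in the epoch. Since advantage is affine,
$$\Delta_{W_2}(z)\le\frac{D}{2^{\ell-1}}+7x\rho\le9x\rho.$$

This proves (7). Averaging (6) and (7) gives $\Delta_W(z)\le(5\ell-4)x\rho+5x\rho=(5\ell+1)x\rho$. ∎

**Lemma C.5 (An epoch halves the error).** *At the end of the epoch, $V\ge V^*-D/2$.*

*Proof.* Let $W$ be returned by the call at level $L$. Every pair occurs in the list. By Lemma C.4 and (1),
$$\Delta_W(z)\le\frac{D}{6H}\,\rho(z)\qquad\text{for every pair }z.$$
Telescoping along a trajectory of $\pi^*$ from $s_0$, and then applying Lemma A.3 with $\tau\ge\sqrt H$, gives
$$V^*(s_0)-W(s_0)=\mathbb E\sum_{t\ge0}\gamma^t\Delta_W\big(s_t,\pi^*(s_t)\big)\le\frac{D}{6H}\Big(H+\frac{\sqrt2H^{3/2}}{\tau}\Big)\le\frac D2.$$
The final $V$ is at least $W$, because $W$ is an average of earlier values of a nondecreasing vector. ∎

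The initialization satisfies (I) with $D=H$. By Lemmas C.3 and C.5, on $G_1$ every epoch starts with (I).

### C.3 Bounding the Number of Admitted Positions

Put $\beta=10L$ and $M=384\beta^2kL$.

**Lemma C.6 (Few positions exceed their tolerance).** *Fix a real function $g$ on the pairs. With probability at least $1-8L2^{-k}$ over $h$, the following implication holds:*
$$g(z_i)\le\beta w_i\ \text{ for all }i\quad\Longrightarrow\quad\big|\{i:g(z_i)>w_i\}\big|\le M.$$

*Proof.* For each power of two $u$ with $1\le u\le\bar w$, let $I_u=\{i:u\le w_i<2u\}$. By (1) there are at most $L$ such blocks. Every $i\in I_u$ satisfies $i<4u^2S$. We show that, except with probability $8\cdot2^{-k}$, either the premise fails or $I_u$ contributes at most $384\beta^2k$ positions.

If $u<\beta$, then $|I_u|\le4\beta^2S\le4\beta^2k$ and we are done. Otherwise define
$$X=\{y\in\mathbb F_p:\ g(\text{pair numbered }y\bmod N)>u\},\qquad\theta=\frac{|X|}{p},\qquad n=S\lfloor u/\beta\rfloor^2.$$
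Then $Su^2/(4\beta^2)\le n\le S\bar w^2/\beta^2\le8p/\beta^2\le p$.

Every position counted in $I_u$ has $y_i\in X$. On the other hand, $w_i\le u/\beta$ for $i\le n$, so the premise forces $y_i\notin X$ for all $i\le n$. We distinguish two cases, and which one applies does not depend on $h$.

*Case 1: $n\theta\ge8k$.* The number of $i\le n$ with $y_i\in X$ has mean $n\theta$. By Lemma A.2, it is zero with probability at most $8\cdot2^{-k}$. Outside this event the premise fails.

*Case 2: $n\theta<8k$.* Put $t=128\beta^2k$. Then $4u^2S\theta\le16\beta^2n\theta<t$. The number of $i\in I_u$ with $i\le p$ and $y_i\in X$ has mean at most $t$. By Lemma A.2, it is at most $2t$ except with probability $8\cdot2^{-k}$.

If $I_u$ also contains positions beyond $p$, then $p<4u^2S$. The second half of the list contains each field element once, so those positions contribute at most $p\theta<t$. The total is at most $3t=384\beta^2k$.

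A union bound over the blocks finishes the proof. ∎

**Definition C.3 (Event $G_2$).** Let $G_2$ be the event that the implication in Lemma C.6 holds for every function
$$g(z)=\frac{2^\ell\,\Delta_W(z)}{D\,\rho(z)},$$
where $D$ ranges over the epochs, $1\le\ell\le L$, and $W\in\big(2^{-L}\nu\mathbb Z\cap[0,H]\big)^S$.

This family does not depend on $h$, and it has at most $EL(1+2^LH/\nu)^S$ members. By (2),
$$\Pr(G_2^c)\le\delta/2.\tag{8}$$
Because $G_2$ covers every vector on the grid, it applies to the vectors computed by the algorithm even though they depend on $h$.

**Lemma C.7 (Pool size).** *On $G_1\cap G_2$, every scan admits at most $M$ positions, and every pool has at most $LM$ entries.*

*Proof.* Consider a scan at level $\ell$. Its reference $W_1$ is an average of $2^{\ell-1}$ vectors in $(\nu\mathbb Z\cap[0,H])^S$, so it lies on the grid of Definition C.3. Let $g$ be the corresponding function. Lemma C.4 at level $\ell-1$ gives
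$$g(z_i)\le2(5\ell-4)w_i\le\beta w_i\qquad\text{for all }i.$$
If position $i$ is admitted and $z_i=(s,a)$, then Lemma C.1 gives
$$\Delta_{W_1}(z_i)\ge q-W_1(s)>x_{\ell,i}\,\hat\rho\ge x_{\ell,i}\,\rho(z_i).$$
This says $g(z_i)>w_i$. On $G_2$ there are at most $M$ such positions. A pool contains entries from at most one scan per level. ∎

### C.4 Bounding Samples, Memory and Time

The minimality of $L$ in (1) gives $2^L=O\big(LH\sqrt{N/S}\big)$. Consequently,
$$L,E,\iota=O(\Lambda),\qquad k=O(S\Lambda),\qquad M=O(S\Lambda^4),\qquad S\,4^L=O(NH^2\Lambda^2).\tag{9}$$

**Lemma C.8 (Cost of scanning).** *The scans in an epoch make $O\big(N(H^3/D^2+H^2)\Lambda^4\big)$ queries.*

*Proof.* There are $2^{L-\ell}$ scans at level $\ell$. Each visits at most $\min\{2p,S4^\ell\}\le2^\ell\sqrt{2pS}$ positions. Position $i$ costs $O\big(\iota(H+\tau^24^\ell/(D^2w_i^2))\big)$ queries. Also
$$\sum_{i\le2p}w_i^{-2}\le\sum_{i\le2p}\frac Si=O(S\Lambda).$$
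The total is therefore
$$O(\iota)\sum_{\ell=1}^L2^{L-\ell}\Big(H2^\ell\sqrt{NS}+\frac{\tau^2}{D^2}\,4^\ell S\Lambda\Big)=O\Big(\iota L\,2^LH\sqrt{NS}+\iota\Lambda\,\frac{\tau^2}{D^2}\,S4^L\Big).$$
Apply (9) and $\tau^2=O(H+D^2)$. ∎

**Lemma C.9 (Cost of refreshing).** *On $G_1\cap G_2$, the calls to Increment in an epoch make $O(NH^2\Lambda^{10})$ queries.*

*Proof.* Fix an entry for a pair $z$, created by a call at level $\ell$. It is refreshed once in each positive-level call within the second half of its creator. There are fewer than $2^\ell$ such calls.

Each refresh estimates the increase $m$ of $Q_V(z)$ over the first half of a call. For calls at the same level, these time intervals are disjoint. The quantity $Q_V(z)$ is nondecreasing and rises by at most $D$ in the epoch. So the values of $m$ sum to at most $D$ per level, and to at most $LD$ in total.

Since $D/\xi_\ell=L2^\ell$, Lemma C.2 bounds the cost of this entry by
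$$O\big(\iota\,(2^\ell\cdot L2^\ell+L\cdot L^24^\ell)\big)=O(\iota L^34^\ell).$$
By Lemma C.7, at most $2^{L-\ell}M$ entries are created at level $\ell$. Summing over $\ell$ gives $O(\iota L^3M4^L)$, which is $O(NH^2\Lambda^{10})$ by (9). ∎

**Proof of Theorem 3.2.** By (4) and (8), the event $G_1\cap G_2$ has probability at least $1-\delta$. We work on this event.

*Accuracy.* Lemma C.5 applies to each of the $E$ epochs. At the end, $V\ge V^*-H2^{-E}\ge V^*-\varepsilon$. Invariant (I) gives $V\le V^\pi$.

*Samples.* Sum Lemmas C.8 and C.9 over the epochs. The values of $D$ decrease geometrically and exceed $\varepsilon$, so $\sum D^{-2}=O(\varepsilon^{-2})$. Together with $E=O(\Lambda)$, this gives the stated bound.

*Memory.* The recursion has at most $L+1$ active calls. Each stores $O(1)$ value vectors and $O(1)$ pools of at most $LM$ entries. The estimators keep only running sums, and all stored numbers have $O(\Lambda)$ bits. The polynomial $h$ takes $k$ words. The total is $O(LS+L^2M+k)=O(S\Lambda^6)$ words.

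*Time.* Each sample takes $\tilde O(1)$ time to process. A polynomial of degree less than $k$ can be evaluated at $k$ points using $\tilde O(k)$ field operations and $O(k\log k)$ words (von zur Gathen and Gerhard, 2013, Chapter 10). Generating the list in batches of $k$ therefore costs $\tilde O(S)$ per scan, plus $\tilde O(1)$ per scanned position. All other work in the recursion costs $\tilde O(S)$ per call, for a total of $\tilde O(E2^LS)=\tilde O(NH)$. The prime $p$ can be found in time $\tilde O(N)$. The running time is thus $\tilde O(NH^3/\varepsilon^2+NH^2)$. ∎
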